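\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{\LARGE \bf A short proof of the sliding-mode theorem under feedback constraints,\\ with an application to epidemic control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sliding-mode control steers the state of a system onto a surface where the dynamics can be assigned. Bisiacco and Pillonetto studied it for the single-input system $\dot x=(F+\gamma(t)gH)x$, with the gain confined to two disjoint compact intervals. Their theorem concerns the existence of a unique surface that has prescribed stable dynamics and, near a nonzero equilibrium, is reached in finite time. Such a surface exists exactly when $(F,g)$ is controllable and $\det(F+\gamma gH)$ has opposite signs at the two ends of the gap between the intervals. We give a short, coordinate-free proof of both implications, with sliding understood in Filippov's sense. A projection removes the unknown gain from the equations, and the invariant neighborhood then comes from one use of the variation of constants formula. No canonical form, Lyapunov equation or auxiliary lemma is needed. We also reprove their global result for the reduced two-dimensional SEIR and SAIR models. For two constant nonnegative gains on opposite sides of the epidemic threshold, a single energy function gives convergence from every nonzero nonnegative state.
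\end{abstract}

\section{Introduction}

Many dynamic systems can be acted upon only by switching among a few operating regimes. Sliding-mode control suits this situation \cite{Utkin}. One selects a surface on which the motion is stable and switches the input so that the state is pushed onto it from both sides. A convergence proof has to show that the state stays, until the surface is reached, in the region where the input is strong enough to do this.

Bisiacco and Pillonetto \cite{BP} considered a single-input linear system whose feedback gain takes arbitrary values in two disjoint compact intervals. They characterized local sliding-mode convergence, with a unique surface of assigned dynamics, by controllability and a sign condition on two determinants. Their proof is the only one known to us (all comparisons refer to its arXiv version). It passes to the controllability canonical form and then changes state and input once more. It also proves a lemma on invariant sets under bounded inputs through a Lyapunov equation, and uses it to fit a product neighborhood inside the reaching region.

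The proof given here replaces all of this with two observations. First, assigning the sliding dynamics is a square linear system, which is nonsingular exactly when the pair is controllable. Existence of the surface, its uniqueness and the necessity of controllability all come from this fact. Second, whatever the gain is, the state error $y$ and the sliding variable $\sigma$ obey $\dot y=My-g\dot\sigma$, with $e^{Mt}$ bounded for $t\ge0$. Near the equilibrium $\sigma$ moves monotonically to zero, so the integral of $|\dot\sigma|$ is just the decrease of $|\sigma|$. Hence $\|y\|+\|g\|\,|\sigma|$ cannot increase in a suitable norm, and this is the required invariance. The argument also covers two cases not addressed by the necessity proof in \cite{BP}: an equilibrium gain at an end of the gap, and uncontrollable modes that decay by themselves.

Several ingredients are classical. The projection along the input direction belongs to the equivalent control method, and $\dot\sigma$ appears as an input in Utkin's justification of that method \cite{Utkin,EZB}. The sliding eigenvalues are known to be the zeros of a transfer function, and the Ackermann--Utkin formula assigns them \cite{AU}. A short derivation of that formula, through the canonical form, is in \cite{HCF}. The norm we use is a standard device of semigroup theory \cite{Pazy}. Local stability of relay systems goes back at least to Anosov \cite{Anosov}; see \cite{HB} for switched affine systems. The construction of the equilibrium and the reaching inequality are essentially those of \cite{BP}. Our contribution is the short route to invariance and to the converse. The proof of the main theorem invokes no result from these works.

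Section \ref{MotEx} recalls the epidemic models behind the problem. Section \ref{Res} states the theorem and applies it to them. Section \ref{Concl} concludes, and the proofs are in the Appendix.

\section{A motivating example: lockdown as a switched gain}\label{MotEx}

In the SEIR model, the exposed and infected fractions of a population satisfy
\begin{equation}\label{SEIR}
\dot E=\gamma I-\epsilon E,\qquad \dot I=\epsilon E-\delta I .
\end{equation}
In the SAIR model, asymptomatic people take the place of the exposed:
\begin{equation}\label{SAIR}
\dot A=\gamma(A+I)-(\epsilon_1+\epsilon_2)A,\qquad \dot I=\epsilon_1A-\delta I .
\end{equation}
The rates $\epsilon,\epsilon_1,\epsilon_2,\delta$ are positive, and $\gamma(t)=\beta(t)S(t)$ is the product of the contact rate and the susceptible fraction. An authority can impose or lift a lockdown. This selects a low or a high range for $\gamma$, but not its exact value.

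To hold $I$ at a target $I_0>0$, the rule of \cite{BP,BP0} fixes $\lambda>0$ and prescribes
\begin{equation}\label{lock}
\begin{array}{ll}
\mbox{lockdown} & \mbox{if }\ \dot I+\lambda(I-I_0)>0,\\
\mbox{freedom} & \mbox{if }\ \dot I+\lambda(I-I_0)<0.
\end{array}
\end{equation}
If the time course of the switching quantity in \eqref{lock} is given, $I-I_0$ is recovered from a stable linear equation in which $\gamma$ does not occur. Identity \eqref{key} below performs such an elimination in any dimension.

\section{Results}\label{Res}

\subsection{The convergence theorem under feedback constraints}

Let $F$ be a real $n\times n$ matrix, $g$ a column and $H$ a row. The system is
\begin{equation}\label{sys}
\dot x=F_{\gamma(t)}x,\qquad F_\gamma:=F+\gamma gH .
\end{equation}
The gain intervals are $I_1=[a',a]$ and $I_2=[b,b']$, with $a'\le a<b\le b'$, and we put $\Gamma:=[a',b']$. Given a row $K$ and a point $x_{eq}$, write
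$$
y:=x-x_{eq},\qquad \sigma:=Ky,\qquad h:=Hx_{eq}.
$$
The sliding surface is $\sigma=0$ and the control law is
\begin{equation}\label{law}
\gamma(t)\in I_1\ \mbox{ if }h\sigma<0,\qquad \gamma(t)\in I_2\ \mbox{ if }h\sigma>0,
\end{equation}
with any value in the indicated interval allowed.

We make explicit two conventions that are implicit in the statement in \cite{BP}. First, sliding requires averaged gains on the surface, as in Filippov's theory \cite{Filippov}. A \emph{trajectory} is therefore a locally absolutely continuous solution of \eqref{sys} on $[0,\infty)$, with a measurable gain $\gamma(t)\in\Gamma$ that obeys \eqref{law} almost everywhere. Second, positive multiples of $K$ give the same law, so uniqueness refers to the normalization $Kg=-1$ used in the proof in \cite{BP}. Section \ref{Rem} shows that this normalization loses nothing.

Since $Kg=-1$, the matrix $\Id+gK$ annihilates $g$ and maps into $\ker K$. Hence
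\begin{equation}\label{M}
M:=(\Id+gK)F=(\Id+gK)F_\gamma\quad\mbox{for every }\gamma .
\end{equation}
If $F_{\gamma_0}x_{eq}=0$ for some $\gamma_0$, then $Mx_{eq}=0$, and multiplying \eqref{sys} by $\Id+gK$ gives
\begin{equation}\label{key}
\dot y=My-g\dot\sigma .
\end{equation}
In particular, the motion on the surface is governed by the restriction of $M$ to $\ker K$, which we call the \emph{sliding dynamics}.

\medskip
\begin{theorem}[Bisiacco and Pillonetto]\label{Main}
Fix the system \eqref{sys}, the intervals $I_1,I_2$ and a real monic Hurwitz polynomial $\Delta(s)$ of degree $n-1$.
\begin{center}{\bf Then}\end{center}
there are a unique row $K$ with $Kg=-1$, a unique $\gamma_0\in[a,b]$ and a point $x_{eq}\ne0$, unique up to a nonzero factor, for which
\begin{itemize}
\item (P1) $F_{\gamma_0}x_{eq}=0$;
\item (P2) the sliding dynamics have characteristic polynomial $\Delta(s)$;
\item (P3) $x_{eq}$ has an open neighborhood $\mathcal I$ such that every trajectory starting in $\mathcal I$ stays in $\mathcal I$, reaches the sliding surface in finite time, never leaves it afterwards and tends to $x_{eq}$,
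\end{itemize}
\begin{center}{\bf if and only if}\end{center}
\begin{itemize}
\item (C1) the pair $(F,g)$ is controllable, and
\item (C2) $\det F_a\,\det F_b<0$.
\end{itemize}
\end{theorem}

\subsection{Application to the epidemic models}

Models \eqref{SEIR} and \eqref{SAIR} have the form \eqref{sys} with
$$
x=\begin{bmatrix}Z\\ I\end{bmatrix},\quad
F=\begin{bmatrix}-\alpha&0\\ \kappa&-\delta\end{bmatrix},\quad
g=\begin{bmatrix}1\\0\end{bmatrix},\quad
H=\begin{bmatrix}\theta&1\end{bmatrix}.
$$
Here $(Z,\alpha,\kappa,\theta)$ is $(E,\epsilon,\epsilon,0)$ for SEIR and $(A,\epsilon_1+\epsilon_2,\epsilon_1,1)$ for SAIR. Condition (C1) holds because $\kappa>0$. Since $\det F_\gamma=\alpha\delta-\gamma(\kappa+\theta\delta)$, condition (C2) reads
$$
a<\gamma_0:=\frac{\alpha\delta}{\kappa+\theta\delta}<b .
$$
For $\Delta(s)=s+\lambda$, properties (P1) and (P2) are met by
$$
x_{eq}=I_0\begin{bmatrix}\delta/\kappa\\ 1\end{bmatrix},\qquad
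K=\begin{bmatrix}-1&(\delta-\lambda)/\kappa\end{bmatrix}.
$$
Then $h>0$ and $-\kappa\sigma=\dot I+\lambda(I-I_0)$, so \eqref{law} is the rule \eqref{lock}.

Theorem \ref{Main} is local. For these models, global convergence was obtained in \cite{BP0} for small $\lambda$. It was extended in \cite{BP} to every $\lambda$, by a case analysis of the crossings of the sliding line followed by the exclusion of limit cycles. That analysis treats the two gains as constants, which amounts to freezing $S$. In the same setting, Section \ref{Global} proves the result with no distinction among the values of $\lambda$.

\medskip
\begin{theorem}[Bisiacco and Pillonetto]\label{Glob}
Consider \eqref{SEIR} or \eqref{SAIR} under the rule \eqref{lock}, with $\lambda,I_0>0$. Let $I_1=\{a\}$ and $I_2=\{b\}$, where $0\le a<\gamma_0<b$. Then every trajectory with a nonnegative initial state $x(0)\neq0$ tends to $x_{eq}$ and lies on the sliding line from some finite time onwards.
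\end{theorem}

\section{Conclusions}\label{Concl}

The theorem of Bisiacco and Pillonetto rests on three elementary facts. The surface solves a square linear system, $\det F_\gamma$ is affine in $\gamma$, and the gain affects the state only through $\dot\sigma$. The last fact makes the invariant neighborhood a ball of an explicit norm, the same for all admissible gains. For the reduced SEIR and SAIR models with two constant gains, global convergence follows from the dissipation of an energy. The conjecture in \cite{BP} on general positive planar systems is not addressed here.

\section{Appendix}

\subsection{Proof of Theorem \ref{Main}}

Steps 1--3 give sufficiency and Step 4 gives necessity.

\medskip
\noindent{\bf Step 1 [Exactly one $K$ satisfies (P2) if and only if (C1) holds]}\\
Let $Kg=-1$. Since $M$ maps into the hyperplane $\ker K$, property (P2) means that $\det(s\Id-M)=s\Delta(s)$. Put $\chi:=\det(s\Id-F)$ and $\Phi:=(s\Id-F)^{-1}$. The rank-one determinant formula and $F\Phi=s\Phi-\Id$ give
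$$
\det(s\Id-M)=\chi\,(1-KF\Phi g)=-s\,\chi\,K\Phi g .
$$
So (P2) is equivalent to
\begin{equation}\label{lin}
-K\adj(s\Id-F)\,g=\Delta(s).
\end{equation}
Comparing coefficients, this is a system of $n$ linear equations in the $n$ entries of $K$. The equation for $s^{n-1}$ is the normalization $Kg=-1$ itself. As $\Phi=\sum_{j\ge0}F^js^{-j-1}$ for large $|s|$, the homogeneous system says that $KF^jg=0$ for all $j\ge0$. Hence \eqref{lin} has exactly one solution if and only if $(F,g)$ is controllable.

\medskip
\noindent{\bf Step 2 [(C2) determines $\gamma_0$ and $x_{eq}$]}\\
The function $\gamma\mapsto\det F_\gamma$ is affine, because $gH$ has rank at most one. Under (C2) it has a single zero $\gamma_0$, and $a<\gamma_0<b$. Every nonzero $v\in\ker F_{\gamma_0}$ satisfies
$$
0\ne F_av=(a-\gamma_0)\,g\,Hv .
$$
Thus the functional $H$ is injective on $\ker F_{\gamma_0}$. So (P1) fixes $x_{eq}$ up to a factor, and $h\ne0$.

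\medskip
\noindent{\bf Step 3 [(C2), (P1) and (P2) imply (P3)]}\\
By (P2), zero is a simple eigenvalue of $M$ and the others have negative real part. Hence $\|v\|:=\sup_{t\ge0}|e^{Mt}v|$, with $|\cdot|$ the Euclidean length, is a finite norm, and $\|e^{Mt}v\|\le\|v\|$ for $t\ge0$. Let
$$
c:=\tfrac12|h|\min(\gamma_0-a,\,b-\gamma_0)>0 .
$$
Choose $r>0$ such that $|KF_\gamma y|\le c$ whenever $\|y\|\le r$ and $\gamma\in\Gamma$, and define
$$
V(y):=\|y\|+\|g\|\,|Ky|,\qquad \mathcal I:=\{x:V(x-x_{eq})<r\}.
$$

Suppose that a trajectory lies in $\mathcal I$ on $[0,T)$, with $0<T<\infty$. From $F_\gamma x_{eq}=(\gamma-\gamma_0)hg$ we get
\begin{equation}\label{sig}
\dot\sigma=KF_\gamma y+h(\gamma_0-\gamma).
\end{equation}
When $\sigma\ne0$, the law \eqref{law} gives the last term the sign opposite to that of $\sigma$ and modulus at least $2c$. So, almost everywhere on $[0,T)$,
\begin{equation}\label{reach}
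\frac{d}{dt}|\sigma|\le-c\quad\mbox{whenever }\sigma\ne0 .
\end{equation}
Therefore $\sigma$ moves monotonically towards zero and cannot leave zero. Variation of constants in \eqref{key} now gives
\begin{align*}
\|y(T)\|&\le\|y(0)\|+\|g\|\int_0^T|\dot\sigma|\,dt\\
&=\|y(0)\|+\|g\|\big(|\sigma(0)|-|\sigma(T)|\big).
\end{align*}
This says that $V(y(T))\le V(y(0))<r$. So there is no first exit time, and $\mathcal I$ is invariant.

By \eqref{reach}, $\sigma$ vanishes within time $|\sigma(0)|/c$ and stays zero. From then on $\dot y=My$ in $\ker K$, and $y\to0$ by (P2).

\medskip
\noindent{\bf Step 4 [Necessity of (C2) and (C1)]}\\
Assume (P1)--(P3), and suppose that $F_a$ is singular. By \eqref{M}, $\ker F_a\subseteq\ker M$. By (P1) and (P2), $\ker M$ is the line spanned by $x_{eq}$. Hence $F_ax_{eq}=0$.

Take a small $\eta\ne0$ with $\eta\,hKx_{eq}\le0$. The point $(1+\eta)x_{eq}$ lies in $\mathcal I$ and has $h\sigma\le0$, so the gain $a$ is allowed there. This gain produces a constant trajectory different from $x_{eq}$, against (P3). Thus $\det F_a\ne0$. The same argument with $\eta\,hKx_{eq}\ge0$ gives $\det F_b\ne0$. Since the affine function $\det F_\gamma$ vanishes at $\gamma_0\in[a,b]$, condition (C2) follows.

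Steps 2 and 3 did not use (C1), so every solution $K$ of \eqref{lin} now satisfies (P3) as well. Uniqueness of $K$ therefore means that \eqref{lin} has exactly one solution, and Step 1 gives (C1). \hfill$\Box$

\subsection{Remarks on the formulation}\label{Rem}

These remarks concern the meaning of the statement and are not used in the proof above.

\subsubsection{Existence of the sliding motion}
Assume (C2), (P1) and (P2), and fix any two measurable signals with values in $I_1$ and $I_2$. Starting in $\mathcal I$, solve \eqref{sys} with the signal selected by \eqref{law} until $\sigma$ vanishes. By the estimates of Step 3, this happens in finite time and inside $\mathcal I$. Continue with $\dot y=My$, which preserves $\sigma=0$ and $\|y\|<r$. By \eqref{sig}, $KF_ax$ and $KF_bx$ have opposite signs there. So $KF_\gamma x=0$ for the continuous gain $\gamma=KFx/Hx\in(a,b)$, and \eqref{M} gives $F_\gamma x=Mx=My$. The continuation is thus a trajectory, and its gain is a convex combination of the two signals.

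\subsubsection{The normalization of $K$}
If (P1) and (P3) hold for a nonzero row $K$, then $Kg<0$, so $K$ can be rescaled to $Kg=-1$ without changing the law. To see this we use the basic existence theorem for differential inclusions \cite[\S7]{Filippov}. If the right-hand side is upper semicontinuous, has nonempty compact convex values and grows at most linearly, then a solution on $[0,\infty)$ starts from every state. This applies to the inclusion defined by \eqref{sys} and \eqref{law}.

First, $h\ne0$, since otherwise every multiple of $x_{eq}$ would be a constant trajectory. Suppose that $Kg>0$, and start at $x_{eq}$ with a constant gain $\gamma\in\{a,b\}\setminus\{\gamma_0\}$. Then $h\dot\sigma(0)=h^2(\gamma-\gamma_0)Kg$, so the state leaves the surface while obeying \eqref{law}, against (P3). Suppose that $Kg=0$. Then $\dot\sigma=KFy$ for every gain, and invariance of the surface near $x_{eq}$ forces $KF$ to vanish on $\ker K$. So $\dot\sigma=\mu\sigma$ for a constant $\mu$, and the surface cannot be reached from outside in finite time.

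\subsubsection{The role of uniqueness}
Condition (C1) is also necessary if, instead of uniqueness, one asks that some $K$ exist for every Hurwitz $\Delta$. Indeed, the Hurwitz polynomials form a nonempty open subset of the monic polynomials of degree $n-1$. They therefore span all polynomials of degree less than $n$, and the square system \eqref{lin} is nonsingular.

One of these two requirements is needed. Take $n=2$, $F=-\Id$, $g^T=H=[1\ \ 0]$, $a=0$, $b=2$ and $\Delta(s)=s+1$. Condition (C2) holds and every $K=[-1\ \ k]$ solves \eqref{lin}. So (P1)--(P3) can be met, although $(F,g)$ is not controllable.

\subsection{Global convergence for SEIR and SAIR: proof of Theorem \ref{Glob}}\label{Global}

In logarithmic coordinates the model becomes a damped oscillator, and we use the classical sum of kinetic and potential energy.

\subsubsection{The oscillator}
The off-diagonal entries of $F_\gamma$ are nonnegative, so $x(t)\ge0$. Then $\dot I=\kappa Z-\delta I$ and $x(0)\ne0$ give $I(t)>0$ for $t>0$. After a shift of time we may assume $I(0)>0$. Put
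$$
\xi:=\log(I/I_0),\qquad w:=\dot\xi=\kappa Z/I-\delta\ge-\delta,
$$
$$
q(w):=\kappa+\theta(w+\delta),\qquad \rho:=\alpha-\theta\gamma_0=\frac{\alpha\kappa}{\kappa+\theta\delta}>0 .
$$
Differentiating $w$ and using $\gamma_0q(w)=\alpha\delta+\theta\gamma_0w$, we obtain
\begin{align}
\dot w&=\gamma q(w)-(w+\alpha)(w+\delta)\nonumber\\
&=(\gamma-\gamma_0)q(w)-w(w+\delta+\rho).\label{osc}
\end{align}

\subsubsection{The energy}
Let $\bar\gamma:=a$ for $\xi\ge0$ and $\bar\gamma:=b$ for $\xi<0$, and define
$$
W:=(\gamma_0-\bar\gamma)\xi+\int_0^w\frac{v\,dv}{q(v)} .
$$
Both terms are nonnegative and locally Lipschitz. The first diverges as $|\xi|\to\infty$ and the second as $w\to\infty$. Since $w=0$ almost everywhere on the set of times where $\xi=0$, equation \eqref{osc} gives, almost everywhere,
$$
\dot W=(\gamma-\bar\gamma)w-\frac{w+\delta+\rho}{q(w)}\,w^2 .
$$
The first term is not positive. Indeed, let $\xi>0$. If $w>0$, then \eqref{lock} gives $\gamma=a=\bar\gamma$, while if $w\le0$ it suffices that $\gamma\ge a$. The case $\xi<0$ is symmetric. Since $0<q(w)\le w+\delta+\kappa$, it follows that
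$$
\dot W\le-\min(1,\rho/\kappa)\,w^2 .
$$

\subsubsection{Convergence}
The last inequality shows that $\xi$ and $w$ are bounded and that $w$ is square integrable. By \eqref{osc}, $w$ is also Lipschitz in time, so $w\to0$. As $W$ converges, so does $(\gamma_0-\bar\gamma)\xi$.

Suppose that this limit is positive. Then $\xi$ eventually keeps one sign and stays away from zero. The switching quantity
$$
\dot I+\lambda(I-I_0)=I\big(w+\lambda(1-e^{-\xi})\big)
$$
eventually has the same sign, so $\gamma=\bar\gamma$ is eventually constant. By \eqref{osc}, $\dot w\to(\bar\gamma-\gamma_0)q(0)\ne0$, which is impossible for a bounded $w$.

Hence $(\xi,w)\to(0,0)$, that is, $x\to x_{eq}$. In particular the trajectory enters $\mathcal I$, and by Theorem \ref{Main} it slides from some finite time onwards. \hfill$\Box$

\end{document}
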